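# The Limits of Sampling Design in Noisy Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured schemes such as wedge sampling complete a low-rank order-$k$ tensor of side $n$ from far fewer than the $n^{k/2}$ entries that efficient algorithms appear to need under uniform sampling. We ask whether a good design can always close the statistical-to-computational gap. For bounded tensors of multilinear rank $r$, observed at $m$ entries with Gaussian noise, the minimax mean squared error is $\sigma^2(nr+r^k)/m$ up to a logarithm. We show that a non-adaptive design and a polynomial-time estimator achieve
$$
\sigma^2\Big(\frac{nr+r^k}{m}+\frac r{\sqrt m}\Big),
$$
with no assumption on conditioning or incoherence. Our main results are lower bounds for the last term that hold for every design. Low-degree polynomials incur it under every non-adaptive design and at every rank. At rank one, the same barrier holds under arbitrary adaptive designs for the low-degree part of any estimator and for the sum-of-squares hierarchy. Under the tensor PCA conjecture, it also holds for every polynomial-time certification algorithm. In these models of computation, design closes the gap when the signal-to-noise ratio per entry is above about $1/n$, and no design closes it below that level.

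## 1 Introduction

A low-rank matrix can be estimated efficiently from about as many random entries as it has parameters. For tensors of order $k\ge3$ this is believed to be false. Luo, Ma, Stephan and Zhu [17] showed that the difficulty depends on how the entries are chosen. By sampling pairs of entries in a common fiber, which they call wedges, they complete a tensor in polynomial time from $\tilde O(n)$ observations. They argue that the conjectured gap is closely tied to uniform sampling.

This leads to an optimization problem over all sampling schemes. *If an efficient algorithm may choose its entries freely, even adaptively, how well can it do? Can it always match an algorithm with unlimited time?*

We use the noise model of [17]: each entry carries one Gaussian error, so reading an entry twice gives nothing new. A useful benchmark is $Y=\lambda X+\sigma W$, where $X$ is a rank-one sign tensor and $W$ is standard Gaussian. Write $\xi=\lambda^2/\sigma^2$ for the signal-to-noise ratio per entry.

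**Polynomial-time methods.** Under uniform sampling with $\xi\le1$, spectral and sum-of-squares (SoS) methods work from about $n^{k/2}/\xi$ entries [5, 20, 24]. When every entry is observed, this becomes the tensor PCA threshold $\xi\approx n^{-k/2}$ [14, 19].

**Non-polynomial-time methods.** Intractable norm minimization succeeds with a sample size nearly linear in $n$ [10]. In the benchmark, exhaustive search needs about $n/\xi$ entries.

**Statistical-to-computational gaps.** The evidence for hardness includes connections to random XOR [5, 8], low-degree lower bounds [13, 16], and SoS lower bounds [13, 22]. These results concern uniform or complete observation. The closest work on arbitrary designs is by Mardia, Verchand and Wein [18], who prove low-degree bounds for planted clique under every non-adaptive mask. They leave adaptive queries, other classes of algorithms, and reductions as open directions for that problem.

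**Other sampling schemes.** Adaptive fiber sampling [15], the Cross scheme [25], slice-based sampling [12] and wedge sampling [17] all reach nearly linear sample size. The noisy guarantees of [17] require $\xi\gtrsim n$, so that the noise is much smaller than a typical entry. We know of no earlier computational lower bound for tensor completion that applies to every design.

### 1.1 Our approach

**A barrier that depends only on volume.** Suppose the budget $m$ is spent on a subcube of side $m^{1/k}$. The result is an instance of tensor PCA, whose threshold is $\xi\approx m^{-1/2}$. Suppose instead that it is spent on $m/n$ fibers. The result is an $n\times(m/n)$ spiked matrix, whose spectral threshold is again $\xi\approx m^{-1/2}$. We show that irregular and adaptive designs do no better than these boxes.

**Theorem 1 (Optimal design, informal).** *Fix $k\ge3$, and consider tensors of multilinear rank at most $r$ with entries at most $\sigma$ in absolute value. Ignore logarithms, and truncate all rates at $\sigma^2$.*

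1. *With unlimited computation, the best mean squared error over all designs is $\sigma^2(nr+r^k)/m$.*
2. *A non-adaptive polynomial-time method achieves $\sigma^2\big((nr+r^k)/m+r/\sqrt m\big)$. No low-degree estimator does better under any non-adaptive design.*
3. *In the benchmark with $m\ll\xi^{-2}$, no adaptive procedure has a low-degree part correlated with $X$.*
4. *Under every adaptive design, SoS of polylogarithmic degree cannot certify that pure noise contains no rank-one component of strength $\xi\ll m^{-1/2}$. Under the tensor PCA conjecture, no polynomial-time algorithm can do so for $\xi\le m^{-1/2-\varepsilon}$.*

For the benchmark with $\xi\le1$, the resulting sample sizes are as follows.

| Setting | Entries |
|---|---|
| Unlimited computation, best design | $n/\xi$ |
| Efficient computation, uniform sampling | $n^{k/2}/\xi$ |
| Efficient computation, best design (this paper) | $n/\xi+1/\xi^2$ |

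For $\xi\gtrsim1/n$, design removes the whole gap. For $n^{-k/2}\ll\xi\ll1/n$, it saves a polynomial factor over uniform sampling but leaves a gap of $1/(n\xi)$.

Our lower bounds for estimation concern restricted models of computation. The reduction from tensor PCA covers all polynomial-time algorithms, but for certification. We do not obtain a reduction for estimation under arbitrary designs.

### 1.2 Technical overview

- **Hashing a design into a box.** Any set of $m$ entries can be hashed, one mode at a time, onto a $1/\mathrm{polylog}(m)$ fraction of a box of volume $O(m)$ (Lemma 9). Only polylogarithmically many box shapes are needed. On pure noise, an adaptive algorithm learns nothing about the hash. Hardness therefore transfers from boxes to all designs.

- **An SoS lower bound for boxes of any shape.** We construct pseudo-expectations on the hypercube for all aspect ratios, with polylogarithmic loss (Proposition 10). The construction uses the pseudo-calibration and recursive factorization ideas of [4, 22]. Working first with Gaussian variables reduces the analysis of intersection terms to one inequality about cuts.

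- **A fourth-moment recursion for adaptive queries.** The usual orthogonality argument for low-degree bounds fails when the design depends on the data. We replace it with a martingale recursion in $\ell_4$ (Theorem 5). The recursion closes because its key inequality holds for every realization of the design.

**Organization of the paper.** Section 2 fixes the model. Section 3 gives the estimator and the statistical rate. Section 4 states the low-degree bounds, and Section 5 treats SoS and certification. The proofs are in the appendices.

## 2 Preliminaries

**Tensor notation.** Fix $k\ge3$, and let $n\ge2$ and $r\le n$. Constants $c,C>0$ depend only on $k$. Let $\mathcal T(r,B)$ be the set of $T\in\mathbb R^{[n]^k}$ such that $\|T\|_\infty\le B$ and each unfolding $\operatorname{unfold}_j(T)\in\mathbb R^{n\times n^{k-1}}$ has rank at most $r$. A mode-$j$ fiber is a column of that unfolding.

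We identify an index $e=(i_1,\dots,i_k)$ with a set of $k$ vertices, one in each of $k$ disjoint copies of $[n]$. For $x\in\{\pm1\}^{kn}$ and a vertex set $S$, put $x^S=\prod_{v\in S}x_v$. A *sign tensor* is a tensor of the form $X_e=x^e$. It is *random* if $x$ is uniform.

**Designs.** The data are $Y=T+\sigma W$, where $W$ has independent $N(0,1)$ entries and $\sigma$ is known. A *design with budget $m$* reads distinct entries $e_1,\dots,e_m$. Each index is an arbitrary measurable function of internal randomness and the previous answers. The design is *non-adaptive* if the indices do not depend on the answers. Write $\Omega=\{e_1,\dots,e_m\}$. The *transcript* consists of the internal randomness and the answers. The risk of an estimator is
$$
\mathcal R(\hat T,T)=n^{-k}\,\mathbb E\|\hat T-T\|_F^2 .
$$

**Two standard facts.** If $f$ is a polynomial of degree $t$ in independent signs or standard Gaussians, hypercontractivity gives
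$$
\|f\|_p\le(p-1)^{t/2}\|f\|_2\qquad(p\ge2).\tag{1}
$$
We also use Gaussian cloning [7]. If $G_1,\dots,G_R$ are fresh standard Gaussian tensors with average $\bar G$, then the tensors $Y+\sigma\sqrt R(G_i-\bar G)$ are independent observations of $T$, each with noise variance $R\sigma^2$.

## 3 Fiber sampling

The design reads whole fibers, as in [15, 25]. A fiber costs $n$ entries and contains $\binom n2$ wedges. The last step is the projection used in [17, 20].

**Algorithm 1.** Input: $r$, $\sigma$, and a budget $2kn\le m\le n^k$.

1. In each mode, choose $L=\lfloor m/(2kn)\rfloor$ fibers uniformly without replacement. Independently, choose a uniform set $\Omega_0$ of $m_0=\lfloor m/2\rfloor$ entries.
2. Read these entries and clone them into two independent copies $Y^+$ and $Y^-$.
3. Let $\hat A_j\in\mathbb R^{n\times L}$ contain the chosen mode-$j$ fibers of $Y^+$. Let $P_j$ project onto the top $r$ eigenvectors of $\hat A_j\hat A_j^\top$.
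4. Return $\hat T=(P_1\otimes\cdots\otimes P_k)\big(\frac{n^k}{m_0}Y^-\mathbf 1_{\Omega_0}\big)$.

**Theorem 2 (Polynomial-time rate).** *For every $T\in\mathcal T(r,B)$, Algorithm 1 reads at most $m$ entries and satisfies*
$$
\mathcal R(\hat T,T)\le C\Big[(\sigma^2+B^2)\frac{nr+r^k}{m}+\sigma^2\frac r{\sqrt m}\Big].
$$

The second term comes from the usual error in estimating the left singular space of a wide matrix [9]. The next proposition, proved by standard arguments, shows that this term is not statistically necessary.

**Proposition 3 (Statistical rate).** *Let $B\le\sigma$. Taking the infimum over all designs with budget $m$ and all estimators,*
$$
c\min\Big\{B^2,\ \sigma^2\frac{nr+r^k}m\Big\}\le\inf\sup_{T\in\mathcal T(r,B)}\mathcal R(\hat T,T)\le C\sigma^2\frac{(nr+r^k)\log n}m .
$$

Both results are proved in Appendix A. For $B=\sigma$, Algorithm 1 is minimax optimal up to a constant among all adaptive procedures when $nr+r^k\lesssim m\lesssim(n+r^{k-1})^2$. The remaining sections concern larger budgets.

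## 4 Low-degree lower bounds for every design

Polynomials of polylogarithmic degree are a standard proxy for efficient algorithms in problems of this kind [16, 23].

**Theorem 4 (Non-adaptive designs).** *Let $T=\lambda(X^1+\dots+X^r)$, where the $X^i$ are independent random sign tensors. Suppose that*
$$
\lambda^2\le c\,\sigma^2D^{-k/2-1}m^{-1/2}.
$$
*For every set $\Omega$ of $m$ entries, and every $\hat T$ whose entries are polynomials of degree at most $D$ in $Y_\Omega$,*
$$
\mathbb E_T\,\mathcal R(\hat T,T)\ge(1-rn^{-k/2})\,r\lambda^2 .
$$

The zero estimator has risk $r\lambda^2$. Random non-adaptive designs are covered by conditioning on $\Omega$.

If $m\ge r^4$, this prior is supported on $\mathcal T(r,\sigma)$. If $m<r^4$, then $r/\sqrt m\le r^k/m$ and Proposition 3 applies. Thus on $\mathcal T(r,\sigma)$ the lower bounds match Theorem 2, truncated at $\sigma^2$, for all $n,r,m$ up to a factor $CD^{k/2+1}$.

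An adaptive design can hide arbitrary computation in its choice of queries. We therefore measure the degree of the whole procedure. Given its output $\hat X$, let $f(Y)$ be the average of $\hat X$ over the internal randomness. Let $f^{\le D}$ be the Hermite expansion of $f$ truncated at degree $D$. Write $\mathbb E_0$ for expectation when $Y=W$.

**Theorem 5 (Adaptive designs).** *Let $\sigma=1$ and let $X$ be a random sign tensor. Suppose $\hat X$ is computed from any design with budget $m$, and $\mathbb E_0\|\hat X\|_F^2\le n^k$. If $\lambda^2\le cD^{-k/2}m^{-1/2}$, then*
$$
n^{-k}\,\big|\mathbb E\langle f^{\le D}(\lambda X+W),X\rangle\big|\le n^{-k/4}.
$$

The normalization holds whenever the output has entries in $[-1,1]$. Recovering $X$ requires normalized correlation of constant order. Below the threshold, essentially all of it must therefore come from degrees above $D$. Both theorems are proved in Appendix B.

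## 5 Sum-of-squares and certification under adaptive designs

In the benchmark, maximum likelihood computes
$$
\operatorname{opt}(Y_\Omega)=\max_x\sum_{e\in\Omega}Y_e\,x^e .
$$
On pure noise, the sum is $N(0,m)$ for each fixed $x$, even under an adaptive design. A union bound gives
$$
\operatorname{opt}(W_\Omega)\le C\sqrt{nm}\quad\text{with probability at least }1-e^{-n}.\tag{2}
$$

For $d\ge k$, a *level-$d$ pseudo-expectation* is a family $(\mu(S))_{|S|\le2d}$ with $\mu(\emptyset)=1$ and $(\mu(S\triangle S'))_{|S|,|S'|\le d}\succeq0$. Let $\mathcal K_d$ be the set of resulting tensors $(\mu(e))_e$. This set is convex, contains zero and all sign tensors, and has entries in $[-1,1]$. The SoS relaxation of maximum likelihood is
$$
\operatorname{sos}_d(Y_\Omega)=\max_{Z\in\mathcal K_d}\sum_{e\in\Omega}Y_eZ_e .
$$

**Theorem 6 (SoS lower bound).** *Let $m\ge C$ and $k\le d\le m^c$. For every design with budget $m$ run on $W$, with probability at least $1-1/\log m$,*
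$$
\operatorname{sos}_d(W_\Omega)\ge m^{3/4}(d\log m)^{-C}.
$$

The design may use unlimited computation. The exponent is sharp, since a subcube of volume $m$ has a spectral certificate of value $\tilde O(m^{3/4})$ [1, 14]. For completion, the theorem means that the relaxation excludes no candidate.

**Corollary 7.** *Let $Y=\lambda X+W$ for a sign tensor $X$ and $\lambda\ge0$. Let $m,d$ be as in Theorem 6, and let $0<\delta<1$. Suppose that*
$$
\lambda+\sqrt{n/m}\le\delta\,m^{-1/4}(d\log m)^{-C}.
$$
*Under any design, the following holds with probability at least $1-1/\log m-e^{-n}$. Every sign tensor, including $-X$, lies within $2\delta$ entrywise of a point of $\mathcal K_d$ whose objective value exceeds that of $X$.*

*Proof.* For fixed $X$, a design run on $Y$ is also a design run on $W$. Let $Z$ attain $\operatorname{sos}_d(W_\Omega)$. For a sign tensor $X'$, the value of $(1-\delta)X'+\delta Z$ is at least $\delta\operatorname{sos}_d(W_\Omega)-\operatorname{opt}(W_\Omega)-\lambda m$. The value of $X$ is at most $\lambda m+\operatorname{opt}(W_\Omega)$. Apply (2) and Theorem 6. ∎

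The certification barrier extends beyond SoS under a standard conjecture. As usual, algorithms may use real arithmetic and Gaussian sampling.

**Tensor PCA conjecture.** Fix $K\ge3$ and $\gamma>0$. Let $G$ be a standard Gaussian tensor of order $K$ and side $N$, and let $u_1,\dots,u_K$ be uniform in $\{\pm1\}^N$. No polynomial-time test distinguishes $G$ from $N^{-K/4-\gamma}u_1\otimes\cdots\otimes u_K+G$ with error tending to zero.

This follows from the symmetric version stated in [8] by restricting to an off-diagonal block. A *certifier* is an algorithm that runs a design and returns a number $U$ satisfying $U\ge\operatorname{opt}(Y_\Omega)$ on every input.

**Theorem 8 (Hardness of certification).** *Assume the tensor PCA conjecture. Fix $\varepsilon>0$ and a rational $a\in[1,k]$, and let $m=\lfloor n^a\rfloor$. No polynomial-time certifier with budget $m$ returns $U\le m^{3/4-\varepsilon}$ on pure noise with probability at least $1/2$ for all large $n$.*

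By (2), this is a polynomial gap for every $a>2$. Theorems 6 and 8 both rest on the following lemma. Put
$$
M=2^{k+\lfloor\log_2m\rfloor},\qquad\Lambda=2^k(1+\log_2m)^{k-1}.
$$
A *shape* is a vector $s=(s_1,\dots,s_k)$ of powers of two, each at least 2, with product $M$. There are at most $\Lambda$ shapes. A *random hash of shape $s$* is the map $h(i_1,\dots,i_k)=(h_1(i_1),\dots,h_k(i_k))$, where the $h_j:[n]\to[s_j]$ are independent uniform functions.

**Lemma 9 (Every design hashes onto a box).** *For every set $\Omega$ of $m$ entries, some shape satisfies $\mathbb E_h|h(\Omega)|\ge m/\Lambda$.*

The proof combines a dyadic regularization in the spirit of [2] with coordinatewise hashing, which is also used for parallel joins [6]. For Theorem 6 we also need pseudo-expectations on a box. Define $\mathcal K_d$ for a box in the same way as for $[n]^k$.

**Proposition 10 (SoS on a box).** *Let $\mathcal B=[s_1]\times\cdots\times[s_k]$ have $M$ cells, with every $s_j\ge2$. Let $d\ge k$ and $M^{-1}\le\eta\le(d\log M)^{-C}$, and put $\nu=\frac12e^{-k/2}\eta^{1/2}M^{-1/4}$. There is a map $\zeta\mapsto Z(\zeta)\in\mathcal K_d$ such that, for uniform $\zeta\in\{\pm1\}^{\mathcal B}$,*
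$$
\mathbb E\|Z(\zeta)-\nu\zeta\|_F^2\le C\eta\,\nu^2M .
$$

For cubes, related bounds with a small polynomial loss are stated in [13] and proved in [22]. Our application needs exact Boolean constraints, because these are preserved by hashing. Appendix C proves Lemma 9 and deduces Theorems 6 and 8. Appendix D proves Proposition 10.

## Appendix A. Proofs of Theorem 2 and Proposition 3

### A.1 Proof of Theorem 2

**Sampled fibers.** Fix a mode and drop its index. Write $\hat A=A+\tau G$, where $\tau^2=2\sigma^2$ and $G$ is standard Gaussian. Let the columns of $V$ be an orthonormal basis of the row space of $A$, and put
$$
\delta=\tau^2\big(2\|GV\|^2+\|GG^\top-LI\|\big).
$$
For a unit vector $u$ we have $2\tau|u^\top AG^\top u|\le\frac12\|A^\top u\|^2+2\tau^2\|GV\|^2$. Hence
$$
\tfrac12AA^\top-\delta I\preceq\hat A\hat A^\top-\tau^2LI\preceq\tfrac32AA^\top+\delta I .
$$
Since $A$ has rank at most $r$, the middle matrix has at most $r$ eigenvalues above $\delta$. The left inequality then gives $\|(I-P)A\|^2\le4\delta$. By the standard Gaussian singular value bounds, conditionally on the chosen fibers,
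$$
\mathbb E\|(I-P)A\|^2\le\Delta:=C\sigma^2(n+\sqrt{nL}).
$$
In particular, the average of $\mathbb E\|(I-P)a\|^2$ over the sampled fibers $a$ is at most $r\Delta/L$.

**Unsampled fibers.** Let $a$ be a uniformly chosen unsampled fiber. Let $(u,\theta)$, with $\theta$ scalar, be the last column of the projector onto the row space of $[A,a]$. The $L+1$ columns are exchangeable, so $\mathbb E\theta\le r/(L+1)$. Also $a=Au+\theta a$ and $\|u\|^2=\theta-\theta^2$.

If $\theta\le1/2$, then $a=Av$ with $\|v\|^2=\theta/(1-\theta)\le2\theta$. In that case the expected value of $\|(I-P)a\|^2$ over the noise is at most $2\theta\Delta$. If $\theta>1/2$, then $\|(I-P)a\|^2\le nB^2\le2\theta nB^2$. Averaging over all fibers gives
$$
n^{-k}\,\mathbb E\|(I-P_j)\operatorname{unfold}_j(T)\|_F^2\le\frac{2r(\Delta+nB^2)}{nL}\le C\Big[(\sigma^2+B^2)\frac{nr}m+\frac{\sigma^2r}{\sqrt m}\Big].\tag{3}
$$

**Final projection.** Let $\mathcal P=P_1\otimes\cdots\otimes P_k$. It is independent of $(Y^-,\Omega_0)$, so $\hat T$ has conditional mean $\mathcal PT$. The normalized squared bias is at most the sum of (3) over $j$, in expectation. Sampling without replacement has no more variance than sampling with replacement. Therefore
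$$
n^{-k}\,\mathbb E\big[\|\hat T-\mathcal PT\|_F^2\mid\mathcal P\big]\le\frac1{m_0}\sum_e(T_e^2+2\sigma^2)\|\mathcal P\mathbf 1_e\|_F^2\le\frac{(B^2+2\sigma^2)r^k}{m_0}.\qquad∎
$$

### A.2 Proof of Proposition 3

**Upper bound.** Volumetric nets for the Tucker core and the $k$ orthonormal factors give a net $\mathcal N\subset\mathcal T(r,B)$ of Frobenius radius $Bn^{-k}$, with $\log|\mathcal N|\le C(nr+r^k)\log n$. Take $\Omega$ uniform and use least squares over $\mathcal N$.

Moving $T$ to its nearest net point changes the law of $Y$ by at most $n^{-k}$ in total variation. It changes the risk by $O(B^2n^{-k})$, so we may assume $T\in\mathcal N$.

Given $\Omega$, a point $T'$ fits at least as well as $T$ with probability at most $\prod_{e\in\Omega}a_e$, where $a_e=\exp(-(T_e-T'_e)^2/8\sigma^2)$. Maclaurin's inequality and $B\le\sigma$ give
$$
\mathbb E_\Omega\prod_{e\in\Omega}a_e\le\Big(n^{-k}\sum_ea_e\Big)^m\le\exp\Big(-\frac{m\|T-T'\|_F^2}{16\sigma^2n^k}\Big).
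$$
Take a union bound over $T'$ and integrate the tail.

**Lower bound.** Split $[n]$ into $r$ nearly equal groups. Partition $[n]^k$ either by the groups of all $k$ coordinates, or by the first coordinate and the group of the second. This gives $N=r^k$ or $N=nr$ parts, each of size at least $2^{-k}n^k/N$.

Let $T$ equal an independent uniform $\pm\lambda$ on each part, where $\lambda=\min\{B,\frac\sigma2\sqrt{N/m}\}$. Then $T\in\mathcal T(r,B)$. Let $m_i$ be the number of queries in part $i$. By the chain rule for relative entropy and Pinsker's inequality, flipping sign $i$ changes the law of the transcript by at most $(\lambda/\sigma)\sqrt{\mathbb E[m_i\mid T]}$ in total variation.

Since $\sum_im_i=m$, the average of this bound over $i$ and $T$ is at most $1/2$. The two-point bound on each part gives Bayes risk at least $2^{-k-1}\lambda^2$. ∎

## Appendix B. Proofs of Theorems 4 and 5

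Put $H_\Omega(x)=\sum_{e\in\Omega}x^e$. This polynomial has degree $k$, and $\|H_\Omega\|_2=\sqrt m$ for every $\Omega$.

### B.1 Proof of Theorem 4

Rescale so that $\sigma=1$. By [23, Theorem 2.2], every degree-$D$ estimator of $T_e$ from $Y_\Omega$ has mean squared error at least
$$
\mathbb ET_e^2-\sum_{t=0}^D\frac1{t!}\sum_{e_1,\dots,e_t\in\Omega}\kappa(T_e,T_{e_1},\dots,T_{e_t})^2,\tag{4}
$$
where $\kappa$ denotes the joint cumulant.

Cumulants add over independent summands, so this cumulant equals $r\lambda^{t+1}\kappa(x^e,x^{e_1},\dots,x^{e_t})$. In the moment formula for the latter, every term vanishes unless $x^ex^{e_1}\cdots x^{e_t}\equiv1$. Its absolute value is at most $\sum_\pi(|\pi|-1)!\le(t+1)^t$, where $\pi$ ranges over partitions of $t+1$ elements.

Let $\bar X=n^{-k}\sum_ex^e$, so that $\|\bar X\|_2=n^{-k/2}$. The subtracted term in (4), averaged over $e$, is at most
$$
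r^2\lambda^2\sum_{t=1}^D\lambda^{2t}\frac{(t+1)^{2t}}{t!}\,\mathbb E[\bar XH_\Omega^t]\le r^2\lambda^2n^{-k/2}\sum_{t=1}^D\big(C\lambda^2t^{k/2+1}\sqrt m\big)^t .
$$
Here we used Cauchy–Schwarz and (1) with $p=2t$. The last sum is at most 1 by hypothesis, and $\mathbb ET_e^2=r\lambda^2$. ∎

### B.2 Proof of Theorem 5

Level-by-level martingale arguments were used for the Fourier growth of parity decision trees in [11]. Here we track fourth powers of Fourier coefficients in the hidden variable $x$.

**Expansion of the correlation.** The coefficient of $\lambda^t$ in $\exp(\lambda\langle W,X\rangle-\lambda^2n^k/2)$ has pure Hermite degree $t$. Hence $\mathbb E\langle f^{\le D}(\lambda X+W),X\rangle$ is the degree-$D$ Taylor polynomial of $\Phi(\lambda)=\mathbb E\langle f(\lambda X+W),X\rangle$.

Under $\mathbb E_0$, the successive answers are independent standard Gaussians. Realize them as the unit increments of a Brownian motion $\beta$. The index $e(u)=e_{\lceil u\rceil}$ is then predictable. For each $x$, the process $N_u=\int_0^ux^{e(v)}\,d\beta_v$ is a Brownian motion, and
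$$
e^{\lambda N_u-\lambda^2u/2}=\sum_{t\ge0}\lambda^tI^{(t)}_u(x),\qquad I^{(0)}=1,\qquad dI^{(t)}_u=I^{(t-1)}_ux^{e(u)}\,d\beta_u .
$$
The series converges in $L^2$. At $u=m$, the left side is the likelihood ratio of the transcript. So the coefficient of $\lambda^t$ in $\Phi$ is
$$
a_t=\mathbb E_0\sum_e\hat X_e\,\mathbb E_x[x^eI^{(t)}_m(x)].
$$

**The recursion.** Define $\psi_t(S)=\sup_{u\le m}|\mathbb E_x[x^SI_u^{(t)}(x)]|$. It vanishes when $|S|>kt$. The Burkholder–Davis–Gundy inequality gives
$$
\mathbb E_0\psi_t(S)^4\le C\,\mathbb E_0\Big(\sum_{e\in\Omega}\psi_{t-1}(S\triangle e)^2\Big)^2 .
$$
The inner sum is the Fourier coefficient at $S$ of $H_\Omega\phi$, where $\phi(x)=\sum_S\psi_{t-1}(S)^2x^S$. For every realization of $\Omega$ and $\phi$, Hölder's inequality and (1) give
$$
\|H_\Omega\phi\|_2\le\|H_\Omega\|_{2t+2}\|\phi\|_{2+2/t}\le(2t+1)^{k/2}\sqrt m\;e^k\|\phi\|_2 .
$$
Summing over $S$ and using Parseval's identity, we obtain
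$$
\mathbb E_0\sum_S\psi_t(S)^4\le Ct^km\;\mathbb E_0\sum_S\psi_{t-1}(S)^4\le(Ct^km)^t .
$$

Two applications of Cauchy–Schwarz now give $|a_t|\le n^{3k/4}(Ct^km)^{t/4}$. Also $a_0=0$. The hypothesis makes $\sum_{t=1}^D|a_t\lambda^t|\le n^{3k/4}\sum_{t\ge1}2^{-t}$. ∎

## Appendix C. Proofs of Theorems 6 and 8

### C.1 Proof of Lemma 9

For $e\in\Omega$ and $0\le j\le k$, count the elements of $\Omega$ that agree with $e$ in the first $j$ coordinates. Round this count down to a power of two, and call the result $b_j(e)$. Then $b_0=2^{\lfloor\log_2m\rfloor}$ and $b_k=1$.

The vector $(b_j(e))_j$ is constant on some $\Omega'\subseteq\Omega$ of size at least $m/(1+\log_2m)^{k-1}$. For that vector, $s_j=2b_{j-1}/b_j$ defines a shape.

Consider the tree of prefixes of elements of $\Omega'$. A prefix of length $j-1$ has fewer than $2b_{j-1}$ extensions in $\Omega$. Each of its children has at least $b_j$ extensions, so it has at most $s_j$ children.

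Fix $e\in\Omega'$ and $J\subseteq[k]$. Descending the tree shows that at most $\prod_{j\in J}s_j$ elements of $\Omega'$ differ from $e$ exactly in the coordinates $J$. Each has the same hash as $e$ with probability $\prod_{j\in J}s_j^{-1}$.

Thus the number $N_e$ of elements of $\Omega'$ with hash $h(e)$ has mean at most $2^k$. By Jensen's inequality,
$$
\mathbb E|h(\Omega)|\ge\sum_{e\in\Omega'}\mathbb E[1/N_e]\ge2^{-k}|\Omega'|\ge m/\Lambda .\qquad∎
$$

### C.2 Simulating an adaptive design

Fix a shape with box $\mathcal B$, a random hash $h$, and an independent array $G\in\mathbb R^{\mathcal B}$. Call a query $e$ *new* if no earlier query has hash $h(e)$. Answer a new query with $G_{h(e)}$. Answer every other query with a fresh $N(0,1)$ variable.

Suppose $G$ is standard Gaussian. Given $h$, the internal randomness and the past answers, each answer is $N(0,1)$. Therefore:

> **(S)** The simulated transcript has the law of a run on pure noise, and it is independent of $h$.

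### C.3 Proof of Theorem 6

Take $\eta=(d\log M)^{-C'}$ with $C'$ large. Then take the exponent $c$ in $d\le m^c$ small enough that $\eta\ge m^{-1/4}$.

For each shape $s$, run the simulation with $G$ standard Gaussian. Let $\zeta=\operatorname{sgn}(G)$, and let $Z=Z(\zeta)$ be given by Proposition 10. The tensor $(Z_{h(e)})_e$ lies in $\mathcal K_d$. Indeed, substitute for each variable the box variable to which it hashes. The new moment matrix is obtained from the old one by selecting and repeating rows and columns.

Writing $W_e$ for the answers, this tensor has value
$$
\nu\sum_{e\text{ new}}|W_e|+\sum_{c\in h(\Omega)}G_c(Z_c-\nu\zeta_c)+\sum_{e\text{ not new}}W_eZ_{h(e)} .
$$
We bound the three terms separately.

- The first is $\nu\sqrt{2/\pi}\,|h(\Omega)|$ plus a martingale of variance at most $\nu^2m$.
- The second is at most $\|G\|_F\|Z-\nu\zeta\|_F$ in absolute value. This bound has mean at most $C\sqrt\eta\,\nu m$.
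- Given $(G,h)$, the third is a martingale of variance at most $m$.

Thus $\operatorname{sos}_d(W_\Omega)\ge\nu\sqrt{2/\pi}\,|h(\Omega)|-\mathcal E_s$, where $\mathcal E_s\ge0$ and $\mathbb E\mathcal E_s\le C(\sqrt\eta\,\nu m+\sqrt m)$.

Take conditional expectations given the transcript, and write $\bar{\mathcal E}_s$ for that of $\mathcal E_s$. By (S), for almost every transcript on pure noise and every shape,
$$
\operatorname{sos}_d(W_\Omega)\ge\nu\sqrt{2/\pi}\;\mathbb E_h|h(\Omega)|-\bar{\mathcal E}_s .
$$
We may now choose the shape after seeing $\Omega$. Lemma 9 gives
$$
\operatorname{sos}_d(W_\Omega)\ge\sqrt{2/\pi}\,\nu m/\Lambda-\sum_s\bar{\mathcal E}_s .
$$
By Markov's inequality, the sum exceeds $\nu m/(2\Lambda)$ with probability at most
$$
C\Lambda^2\big(\sqrt\eta+1/(\nu\sqrt m)\big)\le1/\log m .
$$
Outside this event, $\operatorname{sos}_d(W_\Omega)\ge\nu m/(4\Lambda)\ge m^{3/4}(d\log m)^{-C}$. ∎

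### C.4 Proof of Theorem 8

Suppose such a certifier exists. We may assume $\varepsilon<1/4$. Take $\gamma=1$, and take $K$ so large that $(K/4+1)/(K-k)<1/4+\varepsilon/2$. Given a tensor PCA instance of side $N$, choose the largest $n$ with $2^km\le N^{K-k}$. Then $m=\Theta(N^{K-k})$.

**The test.** Clone the instance into $R=\lceil\log^{2k}m\rceil$ copies, and rescale each to unit noise. In the planted case, each copy has signal strength $\delta\ge m^{-1/4-\varepsilon/2}$ for large $N$.

For each copy, choose a uniform shape $s$. Since $\sum_j\lceil\log_Ns_j\rceil\le K$, we can merge the $K$ modes into $k$ modes of lengths at least $s_1,\dots,s_k$. Restrict the result to a box of shape $s$. This gives an array $G$ that is either pure noise or $\delta$ times a sign tensor plus noise.

Run the certifier through the simulation, with a fresh hash. Say that the copy *succeeds* if
$$
U\le m^{3/4-\varepsilon}\qquad\text{and}\qquad|h(\Omega)|\ge m/(2\Lambda).
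$$
Declare pure noise if some copy succeeds.

**Pure noise.** By (S), the first condition holds with probability at least $1/2$. Given the transcript, the shape satisfies Lemma 9 with probability at least $1/\Lambda$. Since $|h(\Omega)|\le m$, the second condition then holds with probability at least $1/(2\Lambda)$. The copies are independent and $R/\Lambda^2\to\infty$. So some copy succeeds with probability $1-o(1)$.

**Planted case.** Condition on the planted vectors, the shape and $h$. Pull the planted sign tensor back through $h$ to a sign tensor $X$ on $[n]^k$. Along the queries, the variables $X_eY_e-\delta\mathbf 1\{e\text{ new}\}$ are independent standard Gaussians. Hence
$$
U\ge\operatorname{opt}(Y_\Omega)\ge\delta|h(\Omega)|+\sqrt m\,g,\qquad g\sim N(0,1).
$$
Success forces $g\le m^{1/4-\varepsilon}-m^{1/4-\varepsilon/2}/(2\Lambda)$, which has probability $\exp(-m^{\Omega(1)})$. So no copy succeeds with probability $1-o(1)$. This contradicts the conjecture. ∎

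## Appendix D. Proof of Proposition 10

Regard each cell of $\mathcal B$ as a set of $k$ vertices in $[s_1]\sqcup\cdots\sqcup[s_k]$. Let $g=(g_v)$ be a standard Gaussian vector indexed by these vertices. For a set $F$ of cells, put $\zeta^F=\prod_{c\in F}\zeta_c$ and $g^F=\prod_{c\in F}\prod_{v\in c}g_v$. Define the signed density
$$
\rho=\sum_{t=0}^Dz^t\rho_t,\qquad\rho_t=\sum_{|F|=t}\zeta^Fg^F .
$$
We first show that $\rho$ is almost nonnegative on squares. We then pass from Gaussian to Boolean variables.

### D.1 Approximate positivity

**Lemma 11.** *Let $\ell,D\ge1$ and $0<z\le M^{-1/4}(\ell D\log M)^{-C}$. With probability at least $1-1/M$ over $\zeta$, every polynomial $p$ of degree at most $\ell$ satisfies*
$$
\mathbb E_g[\rho\,p^2]\ge-CM^\ell2^{-D}\,\mathbb E_g[p^2].
$$

**Step 1. Diagrams.** Give a vertex in mode $j$ the weight $w(v)=\log s_j$. Each cell then has weight $\omega=\log M$. Our matrices are indexed by tuples $a$ of vertices, with repetitions allowed, of total weight $w(a)\le\ell\omega$. Such a tuple has length $|a|\le q:=\ell\log_2M$.

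A *diagram* $\Gamma:a\to b$ consists of a set $F=F(\Gamma)$ of cells and a perfect matching of three kinds of *slots*:

- the positions of $a$, called left legs;
- the positions of $b$, called right legs;
- the pairs $(c,v)$ with $v\in c\in F$.

A matched pair is a *link*. Its two slots must carry the same vertex, whose weight is the weight of the link. No link joins two left legs or two right legs. With $E_{ab}$ the matrix unit, put
$$
[\Gamma]=\frac{z^{|F|}\zeta^F}{\sqrt{|a|!\,|b|!}}E_{ab},\qquad\mathsf M=\sum_\Gamma[\Gamma].
$$
A subscript $\le D$ denotes truncation at degree $D$ in $z$.

Let $\phi_a$ be the Wick product of $g_{a_1},\dots,g_{a_{|a|}}$, divided by $\sqrt{|a|!}$. Wick's formula gives $\mathsf M_{\le D}(a,b)=\mathbb E_g[\rho\,\phi_a\phi_b]$. The constant term of $\mathsf M$ is the projector $\Pi$ onto vectors that are invariant under reordering of tuples.

Every $p$ of degree at most $\ell$ equals $\sum_ay_a\phi_a$ for some $y=\Pi y$, and then $\mathbb E_gp^2=\|y\|^2$. It therefore suffices to prove $\mathsf M_{\le D}\succeq-CM^\ell2^{-D}I$.

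For $J\subseteq F$, the *source side* consists of the left legs and the slots of the cells in $J$. The other slots form the *sink side*. Let $\operatorname{cut}_\Gamma(J)$ be the total weight of the links between the two sides. This is a submodular function, so its minimizers are closed under union and intersection. Note that $\operatorname{cut}_\Gamma(\emptyset)=w(a)$ and $\operatorname{cut}_\Gamma(F)=w(b)$. Call a diagram

- *left* if $F$ is the only minimizer;
- *right* if $\emptyset$ is the only minimizer;
- *middle* if both $\emptyset$ and $F$ are minimizers.

Let $\mathsf L$ be the sum of $[\Gamma]$ over left diagrams. The sum over right diagrams is $\mathsf L^\top$. Reordering the right legs preserves left diagrams, so $\mathsf L\Pi=\mathsf L$.

Diagrams $\Gamma_1:a\to b$ and $\Gamma_2:b\to b'$ with disjoint cell sets can be glued along $b$. The result satisfies $[\Gamma_1][\Gamma_2]=[\Gamma_1\Gamma_2]/|b|!$. Conversely, suppose a cut $J$ of $\Gamma$ has $u$ links and weight at most $\ell\omega$. Splitting at $J$ gives exactly $u!$ such pairs, one for each ordering of the cut links. Their products sum to $[\Gamma]$. Below, splitting always includes this sum over orderings.

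If $\Gamma_1$ is left with cell set $F_1$, submodularity in $\Gamma_1\Gamma_2$ gives
$$
\operatorname{cut}(J\cup F_1)\le\operatorname{cut}(J)+\operatorname{cut}(F_1)-\operatorname{cut}(J\cap F_1)<\operatorname{cut}(J)\quad\text{whenever }J\not\supseteq F_1 .\tag{5}
$$
The mirror statement holds when $\Gamma_2$ is right.

**Step 2. Factorization.** A *chain of depth 0* is a middle diagram. A *chain of depth $j+1$* is a sequence $(\alpha,\mathcal C,\beta)$ with matching tuples, where $\alpha$ is left, $\mathcal C$ is a chain of depth $j$, and $\beta$ is right. Its pieces may share cells. Let $R$ be the cells of $\alpha$ that occur in $\mathcal C$ or $\beta$. Let $R'$ be the cells of $\beta$ that occur in $\mathcal C$ or $\alpha$. We require $R\cup R'\ne\emptyset$ and
$$
\begin{aligned}
\operatorname{cut}_\alpha(J)&\ge\operatorname{cut}_\alpha(\emptyset)&&\text{for all }J\subseteq F(\alpha)\setminus R,\\
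\operatorname{cut}_\beta(J)&\ge\operatorname{cut}_\beta(F(\beta))&&\text{for all }J\supseteq R'.
\end{aligned}\tag{6}
$$

Let $[\mathcal C]$ be the product of the matrices of the pieces of a chain. Let $\mathsf Q_j$ be the sum of $[\mathcal C]$ over chains of depth $j$. Let $\mathsf P_j$ be the sum of those terms $[\alpha][\mathcal C][\beta]$ in $\mathsf L\mathsf Q_j\mathsf L^\top$ for which $\alpha,\mathcal C,\beta$ have pairwise disjoint cell sets. We claim that
$$
\mathsf M=\mathsf P_0,\qquad\mathsf L\mathsf Q_j\mathsf L^\top=\mathsf P_j+\mathsf P_{j+1}.\tag{7}
$$

For the first identity, split a diagram at its smallest and largest minimizers. The three pieces are left, middle and right. Conversely, glue three such pieces with disjoint cell sets. By (5) and its mirror, every minimizer contains the left piece and avoids the right piece. So the two gluing places are the smallest and largest minimizers.

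For the second identity, take a term $(\alpha,\mathcal C,\beta)$ of $\mathsf L\mathsf Q_j\mathsf L^\top$ that is not in $\mathsf P_j$. Define $R,R'$ as above. Split $\alpha=\alpha_0\alpha_1$ at the smallest minimizer of $\operatorname{cut}_\alpha$ among subsets of $F(\alpha)\setminus R$. This cut has weight at most $\operatorname{cut}_\alpha(\emptyset)\le\ell\omega$.

The piece $\alpha_0$ is left by the choice of the cut, and it shares no cell with any other piece. The piece $\alpha_1$ is left because $\alpha$ is. It contains $R$ and satisfies (6). Split $\beta=\beta_1\beta_0$ in the mirror way. Then $(\alpha_1,\mathcal C,\beta_1)$ is a chain of depth $j+1$, and we obtain terms of $\mathsf P_{j+1}$.

Conversely, start from a term of $\mathsf P_{j+1}$. By (5), the glued diagram $\alpha_0\alpha_1$ is left. By (5) and (6), $F(\alpha_0)$ is its smallest minimizer among sets avoiding $R$. The same holds on the right. The two operations are therefore inverse to each other, which proves (7).

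A chain of depth $j$ has degree at least $j$ in $z$. So (7) telescopes to an identity of formal power series:
$$
\mathsf M=\mathsf L\mathsf Q\mathsf L^\top,\qquad\mathsf Q=\sum_{j\ge0}(-1)^j\mathsf Q_j=\Pi+\sum_{t\ge1}z^t\mathsf Q^{(t)} .\tag{8}
$$
Each $\mathsf Q^{(t)}$ is symmetric, by reflection. Write also $\mathsf L=\sum_tz^t\mathsf L^{(t)}$.

**Step 3. Reduction to cores.** Consider a chain with $t\ge1$ occurrences of cells, which we call *nodes*. Order the nodes within each piece. Summing over these orders is compensated by a coefficient at most one.

The *pattern* of the ordered chain records the modes of all legs, the links, and the partition of the nodes into *blocks* of equal cells. It forgets the vertex labels. A block has at most one node in each piece. Whether a sequence of diagrams is a chain depends only on its pattern.

Links joined through intermediate tuples form *strands*. A strand never reverses direction, since no link joins two legs on the same side. Strands that cross the whole chain without meeting a node have unconstrained labels.

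Hence, apart from $z^t$ and the factorials, the sum over all labelings of a pattern has the form $A\otimes I$, up to reordering tensor factors. It occupies the submatrix determined by the mode sequences of the two end tuples.

The matrix $A$ depends only on the *core* of the pattern. The core records the blocks and, for each slot of a node, where its strand ends: at another such slot, at the left end, or at the right end. There are at most $t^t(kt+2)^{kt}$ cores.

To sum over patterns, define a symmetric matrix $N_u$ indexed by mode sequences. Its $(a,b)$ entry is the number of mode-respecting matchings for one diagram with $u$ ordered nodes, divided by $\sqrt{|a|!\,|b|!}$.

Given $a$, each node slot chooses a left leg, another node slot, or the right side. These choices determine the links that reach the right side, and those links can be ordered in $|b|!$ ways. Thus
$$
\sum_b\frac{N_u(a,b)}{\sqrt{|b|!}}\le\frac{(q+ku)^{ku}}{\sqrt{|a|!}} .
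$$
Schur's test gives $\|N_u\|\le(q+ku)^{ku}$.

There are at most $16^t$ choices of a depth $j\le t$ and piece sizes $u_1+\dots+u_{2j+1}=t$. For each choice, the norms of the submatrices are bounded entrywise by $N_{u_1}\cdots N_{u_{2j+1}}\max\|A\|$. Therefore
$$
\|\mathsf Q^{(t)}\|\le16^t(q+kt)^{kt}\max\|A\|,\tag{9}
$$
where the maximum is over cores of chains with $t$ nodes. The same bound holds for $\mathsf L^{(t)}$, with cores of single left diagrams.

**Step 4. The norm of a core.** Identify node slots that are joined by a strand. Also identify slots of the same mode within a block. Call the resulting classes *variables*. Each variable has a mode, and hence a weight.

A labeling assigns a vertex to each variable so that different blocks receive different cells. It contributes, to one entry of $A$, the product of $\zeta_c$ over the blocks of odd size. Suppose there are $u\le t$ such blocks.

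If $u\ge1$, color the cells independently and uniformly with $u$ colors. Keep only the labelings in which the $i$th odd block has color $i$, for every $i$. Then $A$ is $u^u$ times the average of the resulting matrices. Each of them is linear in $u$ independent families of signs.

The noncommutative Khintchine inequality [21, Section 9.8] states that, in Schatten norms,
$$
\mathbb E\Big\|\sum_i\zeta_iB_i\Big\|_{2p}^{2p}\le(Cp)^p\Big(\big\|[B_1\ B_2\ \cdots]\big\|_{2p}^{2p}+\big\|[B_1^\top\ B_2^\top\ \cdots]\big\|_{2p}^{2p}\Big).
$$
Apply it to each family in turn, as in [3], with $p=\lceil\log M\rceil$.

This produces a matrix $A_O$ for each subset $O$ of the odd blocks. Its rows are indexed by the labels at the left end and the cells of the blocks in $O$. Its columns are indexed by the labels at the right end and the cells of the other odd blocks. Its entries count labelings, so dropping the color restrictions only increases its operator norm. It has at most $M^{2t}$ rows. Hence
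$$
\big(\mathbb E\|A\|^{2p}\big)^{1/2p}\le\big(Ct\sqrt{\log M}\big)^t\max_O\|A_O\| .\tag{10}
$$
This bound also holds when $u=0$.

Let $\mathcal X$ be the set of variables that reach the left end or belong to a block in $O$. Let $\mathcal Y$ be the set of those that reach the right end or belong to an odd block outside $O$. A row index fixes the labels on $\mathcal X$, and a column index fixes those on $\mathcal Y$. Bounding the row and column sums gives
$$
\|A_O\|^2\le\exp\big(w(\mathcal X^c)+w(\mathcal Y^c)\big).
$$

The main point is that, for a chain,
$$
w(\mathcal X^c)+w(\mathcal Y^c)\le t\omega/2 .\tag{11}
$$
To prove this, charge each variable outside $\mathcal X$ to the first piece that contains one of its node slots. Charge each variable outside $\mathcal Y$ to the last such piece.

Fix a piece $\Gamma:a\to b$ with $t_\Gamma$ nodes. Call a node *left-known* if its block meets an earlier piece or belongs to $O$. Call it *right-known* if its block meets a later piece or is an odd block outside $O$. Every node is of at least one type, since a block contained in one piece is a singleton.

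For a left or middle piece, let $J$ be the set of nodes that are not right-known. For a right piece, let $J$ be the set of left-known nodes. In all cases, the nodes in $J$ are left-known and the others are right-known. Moreover, $J$ avoids $R$ in a left piece and contains $R'$ in a right piece. By (6) and the definitions of the three types of diagram,
$$
\operatorname{cut}_\Gamma(J)\ge\max\{w(a),w(b)\}.
$$

A variable charged to $\Gamma$ for lying outside $\mathcal X$ has no slot in a left-known node of $\Gamma$. None of its slots in $\Gamma$ is linked to a left leg either, since that strand would reach an earlier node or the left end. So the variable owns a link of $\Gamma$ with both ends on the sink side.

In the same way, a variable charged for lying outside $\mathcal Y$ owns a link with both ends on the source side. All these links are distinct and uncut. The total charge to $\Gamma$ is thus at most
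$$
\tfrac12\big(t_\Gamma\omega+w(a)+w(b)\big)-\operatorname{cut}_\Gamma(J)\le t_\Gamma\omega/2 .
$$
Summing over the pieces proves (11). It follows that $\|A_O\|\le M^{t/4}$.

For a single left diagram, the same count with only $\operatorname{cut}_\Gamma(J)\ge0$ gives $\|A_O\|\le M^{t/4+\ell/2}$.

**Step 5. Conclusion.** Apply Markov's inequality to (10) at an extra factor $(Ct)^{Ct}$. Take a union bound over all cores and all $t\le D$, and use (9). With probability at least $1-1/M$, the hypothesis on $z$ gives
$$
\|z^t\mathsf Q^{(t)}\|\le4^{-t},\qquad\|z^t\mathsf L^{(t)}\|\le M^{\ell/2}4^{-t}\qquad(1\le t\le D).
$$
The constant terms equal $\Pi$ and satisfy the same bounds. Since $\mathsf L\Pi=\mathsf L$,
$$
\mathsf L_{\le D}\mathsf Q_{\le D}\mathsf L_{\le D}^\top=\mathsf L_{\le D}\Big(I+\sum_{t=1}^Dz^t\mathsf Q^{(t)}\Big)\mathsf L_{\le D}^\top\succeq0 .
$$
By (8), this matrix differs from $\mathsf M_{\le D}$ only in terms of total degree above $D$. Their sum has norm at most $M^\ell\sum_{t>D}(t+1)^24^{-t}\le CM^\ell2^{-D}$. This proves Lemma 11. ∎

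### D.2 Second-moment estimates

Set $\ell=\lceil C_1d\log M\rceil$, $D=\lceil C_1\ell\log M\rceil$ and $z=\eta^{1/2}M^{-1/4}$, with $C_1$ large. If the exponent in the hypothesis on $\eta$ is large enough, then Lemma 11 applies and $(CdD)^k\eta\le1/2$.

Let $f$ depend only on a set $U$ of at most $2d$ coordinates. Let $g'$ agree with $g$ on $U$ and be an independent copy elsewhere. Write $g^{(j)}$ for the coordinates in mode $j$. By orthogonality of the $\zeta^F$,
$$
\begin{aligned}
\mathbb E_\zeta\big(\mathbb E_g[\rho_tf]\big)^2&\le\|f\|_2^2\sum_{|F|=t}\big\|\mathbb E[g^F\mid g_U]\big\|_2^2\\
&\le\|f\|_2^2\prod_{j=1}^k\mathbb E\langle g^{(j)},g'^{(j)}\rangle^t\le\|f\|_2^2\big((Ct(1+|U|))^k\sqrt M\big)^t .
\end{aligned}
$$
The second inequality enlarges the sum to all ordered $t$-tuples of cells. The third uses (1).

Different values of $t$ are orthogonal in $\zeta$, and $\mathbb E_g\rho_1=0$. Summing over $t$, with $U=\emptyset$ for the second bound, gives
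$$
\mathbb E_\zeta\big(\mathbb E_g[\rho f]\big)^2\le2\|f\|_2^2,\qquad\mathbb E_\zeta(\mathbb E_g\rho-1)^2\le C\eta^2 .\tag{12}
$$

For a vertex set $S$, put $\chi_S=\prod_{v\in S}\sin g_v$. For a cell $c$, we have $\mathbb E_g\chi_c=0$ and $\mathbb E_g[\rho_1\chi_c]=e^{-k/2}\zeta_c$. Now let $g'$ be fully independent of $g$. Enlarging the sum as before,
$$
\sum_c\mathbb E_\zeta\big(\mathbb E_g[\rho_t\chi_c]\big)^2\le\prod_{j=1}^k\mathbb E\big[\langle g^{(j)},g'^{(j)}\rangle^t\langle\sin g^{(j)},\sin g'^{(j)}\rangle\big]\le\big((2t)^k\sqrt M\big)^t\sqrt M .
$$
Summing over $2\le t\le D$ gives
$$
\mathbb E_\zeta\sum_c\Big(\tfrac12\mathbb E_g[\rho\chi_c]-\nu\zeta_c\Big)^2\le C\eta^2\sqrt M\le C\eta\,\nu^2M .\tag{13}
$$

### D.3 Completion of the proof

Define $\mu(\emptyset)=1$, and $\mu(S)=\frac12\mathbb E_g[\rho\chi_S]$ for $S\ne\emptyset$. The moment matrix of $\mu$ is
$$
\tfrac12\mathsf B+\big(1-\tfrac12\mathbb E_g\rho\big)I,\qquad\mathsf B(S,S')=\mathbb E_g[\rho\,\chi_{S\triangle S'}].
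$$
It has $N\le M^{2d}$ rows. It is positive semidefinite if $\mathbb E_g\rho\le3/2$ and $\mathsf B\succeq-\frac12I$. By (12), the first condition fails with probability at most $C\eta^2$.

For the second condition, put $f_{S,U}=\chi_{S\setminus U}\prod_{v\in U}\cos g_v$ if $U\subseteq S$, and $f_{S,U}=0$ otherwise. The identity $\sin^2+\cos^2=1$ gives
$$
\chi_{S\triangle S'}=\sum_Uf_{S,U}f_{S',U} .
$$

Let $p_{S,U}$ be the Taylor polynomial of $f_{S,U}$ of total degree $\ell$. For $U\subseteq S$, the function $f_{S,U}$ is an average of unimodular multiples of $e^{\mathrm i\langle\theta,g\rangle}$ over $\theta\in\{\pm1\}^S$. Hence, for $C_1$ large,
$$
\|f_{S,U}-p_{S,U}\|_4\le\frac{(4d(\ell+1))^{(\ell+1)/2}}{(\ell+1)!}\le2^{-\ell}.
$$

Let $\mathsf B'(S,S')=\sum_U\mathbb E_g[\rho\,p_{S,U}p_{S',U}]$. Each entry of $\mathsf B-\mathsf B'$ has the form $\mathbb E_g[\rho f]$, where $f$ depends on at most $2d$ coordinates and $\|f\|_2\le3\cdot2^{d-\ell}$. By (12),
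$$
\mathbb E\|\mathsf B-\mathsf B'\|_F^2\le18N^24^{d-\ell}.
$$
So $\|\mathsf B-\mathsf B'\|\le1/4$ with probability at least $1-1/M$.

On the event of Lemma 11, every unit vector $y$ satisfies
$$
y^\top\mathsf B'y=\sum_U\mathbb E_g\Big[\rho\Big(\sum_Sy_Sp_{S,U}\Big)^2\Big]\ge-CN^2M^\ell2^{-D}\ge-\tfrac14 .
$$
Thus $\mu$ is a level-$d$ pseudo-expectation, except with probability at most $C\eta^2+2/M\le C\eta$.

Set $Z_c=\mu(c)$ when it is one, and $Z=0$ otherwise. The exceptional event contributes at most $C\eta\,\nu^2M$ to $\mathbb E\|Z-\nu\zeta\|_F^2$, and (13) bounds the rest. This proves Proposition 10. ∎
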